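# Slow Dynamics of Dropout and the Limits of Hessian-Variance Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout noise has been observed to align with the Hessian of the loss, and this has been proposed as the reason why it finds flat minima. We determine how far this explanation can be turned into a theorem, for two-layer networks trained on linearly independent inputs. We prove the alignment at global minimizers with identical neurons. Nevertheless, with standard activations, the noise can select minimizers that are sharper than the flattest by a factor of order $\sqrt n$ for $n$ samples, and it can multiply every nonzero Hessian eigenvalue by any prescribed factor.

Our main result is a sharp dichotomy. Arbitrarily small $C^{1,\alpha}$ perturbations of the activation can reverse the drift of dropout along an arc of minimizers if and only if $n\ge3$, the inputs are not pairwise orthogonal, and $\alpha\le1/2$. These perturbations barely change the Hessian and the noise covariance. On such data, no continuous function of these two matrices is a nontrivial implicit regularizer of dropout noise for all activations.

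## 1 Introduction

Dropout (Srivastava et al., 2014) changes gradient descent in two ways. It adds a penalty to the expected loss, and it adds mean-zero noise to each step. Zhang, Li, Luo and Xu (2023) describe both effects for two-layer neural networks (NNs) through stochastic modified equations (SMEs), over $O(1/\varepsilon)$ steps at learning rate $\varepsilon$.

They also report two empirical properties of the noise. Its covariance $\Sigma$ overlaps with the Hessian $H$ much more than an isotropic covariance does (Hessian-variance alignment), and its variance is larger in sharper directions (the inverse variance-flatness relation). They hypothesize that these properties lead dropout to flatter minima.

We test this hypothesis along the global minimizers of the expected loss. There the noise is the only cause of motion, and it acts over $1/\varepsilon^2$ steps. We obtain three results.

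i) At minimizers with identical neurons, alignment grows linearly with the width, and a version of the inverse variance-flatness relation holds (Proposition 1).

ii) For leaky ReLU, the limit selected by the noise has a Hessian trace at least a constant times $\sqrt{\operatorname{Tr}G/\|G\|}$ times the least possible, where $G$ is the Gram matrix of the inputs. Wide tanh, GELU and SiLU networks can sharpen by a comparable factor (Theorem 1).

iii) For orthogonal inputs, the noise performs gradient descent on $\operatorname{Tr}\Sigma$, whatever the activation. Once $n\ge 3$ and a single pair of inputs is not orthogonal, a small ripple in the activation can reverse the motion (Theorem 2). This gives arbitrarily large sharpening on every such data set, and it rules out a broad class of implicit regularizers (Corollaries 1 and 2).

The dynamical statements hold for the discrete algorithm and for both SMEs of Zhang et al.

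## 2 Related works

Wei et al. (2020) separate the explicit and implicit effects of dropout. Mianjy et al. (2018) show that the explicit penalty equalizes the neurons of linear networks. Zhang and Xu (2022) relate the penalty to condensation and derive a further regularizer, which equals $\frac\varepsilon4\operatorname{Tr}\Sigma$ at minimizers of the expected loss. Shalova et al. (2024) obtain a constrained gradient flow when the dropout probability vanishes, and Chizat et al. (2025) classify mean-field limits. We keep the width and the dropout probability fixed as $\varepsilon\to0$.

The slow limit along a manifold of minimizers is due to Katzenberger (1991) and Li, Wang and Arora (2022). Proposition 2 below specializes their theory. For label noise, the limit decreases $\operatorname{Tr}H$ for every smooth model (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). For stochastic gradient descent (SGD), alignment yields a stability bound on sharpness (Wu et al., 2022), but that bound diverges as $\varepsilon\to0$.

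The closest negative results concern SGD. Damian et al. (2021) and Li et al. (2022) design losses and noise for which the drift circulates. Ziyin et al. (2024) and Xu et al. (2026) show that balancing or minimizing gradient fluctuations along symmetry directions can select sharp solutions. Theorem 1 uses that mechanism for dropout. Theorem 2 goes beyond it: the data and the algorithm are given, and the fluctuation $\operatorname{Tr}\Sigma$ can itself be made to grow.

Our construction uses corrugations, an idea from convex integration (Gromov, 1986) and from the approximation of curves by transverse curves in contact geometry (Geiges, 2008). The exponent $1/2$ is the threshold of Young's integral (Young, 1936).

## 3 Preliminary

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\operatorname{cond}$ for the condition number, and $\mathbf 1$ for the all-ones vector. Eigenvalues of two matrices are compared in sorted order. The space $C^{1,\alpha}$, $0\le\alpha\le1$, has the usual Hölder norm, and $C^{1,0}=C^1$.

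### 3.2 Two-layer networks and data

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $X$. We put $G=XX^\top$ and collect the labels in $y\in\mathbb R^n$. A neuron $q=(a,w)$ has output vector $\phi(q)=a\,\sigma(Xw)$. The parameters are $\theta=(q_1,\dots,q_m)\in\mathbb R^D$, where $D=m(d+1)$. Unless stated otherwise, an *activation* is a function $\sigma\in C^\infty(\mathbb R)$ with $\sigma(0)=0$.

### 3.3 Dropout

The mask $\eta\in\mathbb R^m$ has independent entries, equal to $1/p$ with probability $p$ and to $0$ otherwise. With a fresh mask at each step,

$$
\theta_{N+1}=\theta_N-\varepsilon\nabla R(\theta_N;\eta^{(N+1)}),\qquad R(\theta;\eta)=\frac1{2n}\Big|\sum_k\eta_k\phi(q_k)-y\Big|^2 .
$$

Put $\lambda=(1-p)/p$. The *modified loss* is

$$
L=\mathbb E R=\frac1{2n}\Big|\sum_k\phi(q_k)-y\Big|^2+\frac\lambda{2n}\sum_k|\phi(q_k)|^2 .
$$

As in Zhang et al. (2023), let $H=\nabla^2L$, $\Sigma=\operatorname{Cov}(\nabla R)$ and $\bar\Sigma=(\operatorname{Tr}\Sigma/D)I$. Their order-one SME is

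$$
d\Theta=-\nabla L\,dt+\sqrt\varepsilon\,\Sigma^{1/2}dB_t .
$$

The order-two SME has $L+\frac\varepsilon4|\nabla L|^2$ in place of $L$. The following assumption holds throughout.

**Assumption 1.** The inputs are linearly independent, every label is nonzero, $m\ge2$, and $0<p<1$.

## 4 Slow dynamics of dropout

### 4.1 Explicit form of the noise at global minimizers

Put $c=y/(m+\lambda)$ and

$$
\Gamma=\{q:\ \phi(q)=c,\ \ \sigma'(w^\top x_i)\ne0\text{ for all }i\},\qquad \mathcal M=\Gamma^m .
$$

We call a point $(q,\dots,q)\in\mathcal M$ *condensed*. For $q\in\Gamma$, put

$$
b=1/a,\qquad z_i=w^\top x_i,\qquad s_i=a\sigma'(z_i),\qquad S=\operatorname{diag}(s).
$$

The Jacobian of $\phi$ is $J=[\,bc,\ SX\,]$, and it has rank $n$. We write

$$
h=J^\top J,\qquad Q=JJ^\top=b^2cc^\top+SGS,\qquad u=J^\top c. \tag{1}
$$

Finally, let $M=\mathbf 1\mathbf 1^\top+\lambda I_m$. Let $Z$ be the $m\times m$ matrix with diagonal entries $Z_{11}=(m-1)\lambda(1+\lambda)$ and off-diagonal entries $Z_{12}=\lambda(m-2+\lambda)$.

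**Proposition 1.** Every point of $\mathcal M$ is a global minimizer of $L$. With $\mathbf J=\operatorname{diag}(J_1,\dots,J_m)$, we have on $\mathcal M$

$$
H=\tfrac1n\mathbf J^\top(M\otimes I_n)\mathbf J,\qquad \Sigma=\tfrac1{n^2}\mathbf J^\top(Z\otimes cc^\top)\mathbf J. \tag{2}
$$

At condensed points the following hold.

(a) $\operatorname{Tr}(H\Sigma)/\operatorname{Tr}(H\bar\Sigma)\ge p^2(m-1)/\operatorname{cond}(Q)$.

(b) $\Sigma$ has exactly two distinct positive eigenvalues. The curvature of $L$ along a unit eigenvector for the larger one is $1+m/\lambda$ times that along any unit eigenvector for the smaller one.

(c) $\Sigma\preceq a^2(m+\lambda+\lambda^{-1})H^2$.

Part (a) is Hessian-variance alignment in the metric used by Zhang et al. Part (b) is the inverse variance-flatness relation among directions of positive variance, with flatness measured by curvature. Part (c) shows that the noise is small along every flat eigendirection of $H$.

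### 4.2 Noise-induced drift

Define a tangent vector field $V$ on $\mathcal M$ by requiring, for all tangent vectors $\tau$,

$$
\langle V,\tau\rangle=-\tfrac12\operatorname{Tr}(\mathbf C\,\partial_\tau H),\qquad \mathbf C=\int_0^\infty e^{-tH}\Sigma e^{-tH}dt. \tag{3}
$$

**Proposition 2.** Let $\bar\theta:[0,T]\to\mathcal M$ solve $\dot{\bar\theta}=V(\bar\theta)$. As $(\varepsilon,\theta_0)\to(0,\bar\theta(0))$,

$$
\max_{N\le T/\varepsilon^2}|\theta_N-\bar\theta(\varepsilon^2N)|\to0\quad\text{in probability}.
$$

The same holds with $\Theta_{\varepsilon N}$ in place of $\theta_N$, for either SME.

**Definition 1.** Dropout *carries* $\theta$ to $\theta'$ if a trajectory of $V$ goes from $\theta$ to $\theta'$ in finite time.

By Proposition 2, this describes the algorithm at small learning rates, with high probability, from an open set of initial points in $\mathbb R^D$.

**Definition 2 (arc).** An *arc* is a smooth map $b\mapsto q(b)=(1/b,w(b))\in\Gamma$ on an interval $I=[b_-,b_+]\subset(0,\infty)$, with $w(b)$ in the span of the inputs. We identify it with the corresponding curve of condensed minimizers. It is *separated* if the intervals $z_1(I),\dots,z_n(I)$ are pairwise disjoint.

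Since $\sigma(z_i)=bc_i$, every sufficiently short arc is separated when the labels are distinct.

Regard (1) as functions of independent variables $(b,s)$ with all $s_i\neq0$, and define the one-form

$$
\omega=\operatorname{Tr}(C\,dh)=\omega_0\,db+\sum_{i=1}^n\omega_i\,ds_i,\qquad C=\int_0^\infty e^{-th}uu^\top e^{-th}dt. \tag{4}
$$

This form does not depend on the activation. The activation only determines the path $s(b)$ followed by an arc. For such a path, put

$$
W[s](b)=\omega_0(b,s(b))+\sum_i\omega_i(b,s(b))\,s_i'(b).
$$

**Proposition 3.** (a) The field $V$ is tangent to every arc, and on the arc it reads

$$
\dot b=-\frac{Z_{11}}{2n^2}\,\frac{W[s](b)}{|q'(b)|^2}.
$$

(b) If $G$ is diagonal, or if $\sigma$ is a leaky ReLU, then on all of $\mathcal M$

$$
V=-\tfrac14\nabla_{\mathcal M}\operatorname{Tr}\Sigma,\qquad \operatorname{Tr}\Sigma=\frac{Z_{11}}{n^2}\sum_k c^\top Q_kc .
$$

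In the cases covered by (b), the regularizer of Zhang and Xu (2022) is therefore exact on the slow time scale.

## 5 The effect of the drift on flatness

### 5.1 Lower bounds for standard activations

Put $\rho^2=|y|^2\operatorname{Tr}G/(y^\top Gy)$, so that $\rho^2\ge\operatorname{Tr}G/\|G\|$.

**Theorem 1.**

(a) Let $\sigma(z)=\max(z,\gamma z)$ with $0<\gamma\le1$. From every global minimizer of $L$, the flow of $V$ converges to a point $\theta_\infty$ with

$$
\frac{\operatorname{Tr}H(\theta_\infty)}{\min_{\mathcal M}\operatorname{Tr}H}\ \ge\ \frac\gamma2\sqrt{\frac{\operatorname{Tr}G}{\|G\|}} .
$$

For $\gamma=1$, and for ReLU with positive labels, the ratio equals $\frac12(\rho+\rho^{-1})$.

(b) Let $\sigma$ be an activation with $\sigma'(0)\ne0$, and let $1<K<\frac12(\rho+\rho^{-1})$. For all large $m$, dropout carries some condensed minimizer to one whose Hessian trace is at least $K$ times larger.

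(c) For every $K>1$ there are three orthogonal inputs with positive labels such that dropout carries some condensed minimizer to one where every nonzero eigenvalue of $H$ is at least $K$ times larger. This holds for all $m\ge2$ with the activations in (a), and for all large $m$ with those in (b).

For standard Gaussian inputs with $d\ge n$, we have $\operatorname{Tr}G/\|G\|\ge n/5$ with probability tending to one as $n\to\infty$. The bound in (a) is then of order $\sqrt n$.

For orthonormal inputs and $\gamma=1$, the bound is sharp up to the factor $1+1/n$. In that case $H$ and $\Sigma$ commute and share their top eigenvector at every condensed minimizer. Even this exact form of alignment does not prevent sharpening.

### 5.2 Reversal of the drift

An arc is *outward* if $W[s]>0$ on $I$. Dropout then traverses the whole arc in the direction of increasing $a$. It is *inward* if $W[s]<0$ on $I$, and dropout then traverses it in the opposite direction.

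**Definition 3 (limit of arcs).** An arc $q$ of $\sigma$ is a *$C^{1,\alpha}$-limit* of arcs $q_j$ of activations $\sigma_j$ if all these arcs are defined on $I$, $\|\sigma_j-\sigma\|_{C^{1,\alpha}(\mathbb R)}\to0$, and $q_j\to q$ uniformly.

By (2), the matrices $H$ and $\Sigma$ then converge uniformly along the arcs.

**Theorem 2.**

(a) Suppose that $n\ge3$ and $G$ is not diagonal. Then every separated arc of every activation is a $C^{1,1/2}$-limit of outward arcs. Moreover, there is a nonzero polynomial $\Delta$, depending only on $X$ and $c$, such that every separated arc on which $\Delta(s/b)$ has no zero is also a $C^{1,1/2}$-limit of inward arcs.

(b) Suppose that $n\le2$, or $G$ is diagonal, or $\alpha>1/2$. Then no inward arc is a $C^{1,\alpha}$-limit of outward arcs, and no outward arc is a $C^{1,\alpha}$-limit of inward arcs.

Every data set has a separated inward arc for some activation (Appendix E). Thus reversal is possible exactly under the three conditions in the abstract.

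### 5.3 Consequences for implicit regularization

In both corollaries, $n\ge3$ and $G$ is not diagonal. The data, $m$ and $p$ are otherwise arbitrary subject to Assumption 1.

**Corollary 1 (sharpening on every such data set).** For every $K>1$ there are a $1$-Lipschitz activation and an outward arc along which dropout multiplies every nonzero eigenvalue of $H$, and every nonzero eigenvalue of $\Sigma$, by at least $K$. Throughout the arc,

$$
\frac{\operatorname{Tr}(H\Sigma)}{\operatorname{Tr}(H\bar\Sigma)}\ge\frac{p^2(m-1)}{3\operatorname{cond}(G)} .
$$

If the labels are distinct, the activation can be taken strictly increasing.

**Corollary 2 (no implicit regularizer).** Let $\mathcal R(\sigma,\theta)$ be a real function of an activation and one of its condensed minimizers. Suppose that it is jointly continuous, with the $C^{1,1/2}$ topology on $\sigma$, and that $\mathcal R(\sigma,\theta')\le\mathcal R(\sigma,\theta)$ whenever dropout carries $\theta$ to $\theta'$. Then $\mathcal R(\sigma,\cdot)$ is constant on every separated arc. If the labels are distinct, it is constant on every arc.

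The continuity hypothesis covers every continuous function of $(\theta,H,\Sigma)$. The function may depend on the data, the width and the dropout probability.

## 6 Conclusion

Hessian-variance alignment can be proved for dropout at condensed minimizers, but it does not imply that the noise flattens the loss. The noise decreases $\operatorname{Tr}\Sigma$ for orthogonal inputs and for leaky ReLU. For $n\ge3$ inputs that are not pairwise orthogonal, no nontrivial principle of this kind holds for all activations.

These results concern the noise, and they leave open how much the explicit penalty flattens the loss. The activations in Theorem 2(a) have large second derivatives, and the learning rate is chosen after the activation. We have not determined whether separation, or the condition on $\Delta$ for inward arcs, can be removed.

## Appendix A: Computations on the Hessian and the Covariance

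**Proof of Proposition 1.** Completing the square gives

$$
L=\text{const}+\frac1{2n}\sum_{k,l}M_{kl}\langle\phi(q_k)-c,\ \phi(q_l)-c\rangle .
$$

Since $M\succ0$, points of $\mathcal M$ are global minimizers, and the formula for $H$ follows. As $\mathbf J$ has full row rank, $\mathcal M$ is a manifold with tangent space $\ker\mathbf J=\ker H$.

On $\mathcal M$, the identities $y=(m+\lambda)c$ and $\eta_k^2=(1+\lambda)\eta_k$ give

$$
\nabla_{q_k}R=\tfrac1n\,\zeta_kJ_k^\top c,\qquad \zeta_k=\eta_k\sum_{l\ne k}(\eta_l-1). \tag{5}
$$

We have $\mathbb E\eta_k(\eta_k-1)=\mathbb E(\eta_k-1)^2=\lambda$. By independence, $\mathbb E\zeta_k=0$, $\mathbb E\zeta_k^2=Z_{11}$, and $\mathbb E\zeta_k\zeta_l=\lambda^2+(m-2)\lambda=Z_{12}$ for $k\neq l$. This proves (2).

At a condensed point, $H=M\otimes h/n$ and $\Sigma=Z\otimes uu^\top/n^2$. Direct computation gives

$$
\frac{\operatorname{Tr}(H\Sigma)}{\operatorname{Tr}(H\bar\Sigma)}=(d+1)\,p^2\,(m-1+3\lambda+\lambda^2)\,\frac{u^\top hu}{|u|^2\operatorname{Tr}h}.
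$$

The vector $u$ lies in the range of $h$, and the nonzero eigenvalues of $h$ are those of $Q$. So the last fraction is at least $1/(n\operatorname{cond}Q)$. Since $d\ge n$, (a) follows.

The eigenvalues of $Z$ on $\mathbf 1$ and on $\mathbf 1^\perp$ are

$$
Z_+=\lambda(m-1)(m-1+2\lambda)\ >\ Z_-=\lambda\big(1+\lambda(m-2)\big)\ >\ 0 .
$$

The corresponding eigenvalues of $M$ are $m+\lambda$ and $\lambda$. The eigenspaces of $\Sigma$ with positive eigenvalue are $\mathbb R\mathbf 1\otimes u$ and $\mathbf 1^\perp\otimes u$. This gives (b).

Let $e_0$ be the coordinate vector of $a$. Then $u=a\,he_0$, so

$$
\Sigma=H\big(a^2M^{-1}ZM^{-1}\otimes e_0e_0^\top\big)H .
$$

Now (c) follows from $Z_+/(m+\lambda)^2\le\lambda$ and $Z_-/\lambda^2=m-2+\lambda^{-1}$. ∎

**Proof of Proposition 3.** (a) At a condensed point, permutation symmetry gives $V=(v,\dots,v)$. The tangent space of $\Gamma$ is the orthogonal sum of $\mathbb Rq'$ and $\{0\}\times\ker X$. The Hessian is constant along the second summand, so $v$ is parallel to $q'$.

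Diagonalizing $M$ and $Z$ together gives $\mathbf C=M^{-1}Z\otimes C/n$. Apply (3) with $\tau=(q',\dots,q')$ to get

$$
m\langle v,q'\rangle=-\frac{\operatorname{Tr}Z}{2n^2}\operatorname{Tr}(Ch').
$$

This is the claimed equation.

(b) Write $\mathbf M=M\otimes I_n/n$, $\mathbf Z=Z\otimes cc^\top/n^2$ and $\mathbf Q=\mathbf J\mathbf J^\top$. The range of $\mathbf C$ lies in that of $\mathbf J^\top$, so $\mathbf C=\mathbf J^\top\mathbf P\mathbf J$ with $\mathbf P$ symmetric. The equation $H\mathbf C+\mathbf CH=\Sigma$ becomes $\mathbf{MQP}+\mathbf{PQM}=\mathbf Z$. Along any curve in $\mathcal M$,

$$
\operatorname{Tr}(\mathbf C\dot H)=2\operatorname{Tr}(\mathbf{PQM}\,\dot{\mathbf J}\mathbf J^\top).
$$

If $\dot{\mathbf J}\mathbf J^\top$ is symmetric, this equals $\operatorname{Tr}(\mathbf Z\dot{\mathbf J}\mathbf J^\top)=\frac12\frac d{dt}\operatorname{Tr}\Sigma$.

The blocks of $\dot{\mathbf J}\mathbf J^\top$ are $b\dot b\,cc^\top+\dot SGS$. They are symmetric if $G$ is diagonal, or if $\dot S$ is a multiple of $S$. The latter holds for leaky ReLU, because $z_i\ne0$ on $\Gamma$ and the slopes are locally constant. For the same reason, $L$ is smooth near $\mathcal M$. ∎

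**Properties of $\omega$.** The same computation gives $C=J^\top PJ$, where $QP+PQ=cc^\top$, and

$$
\omega=2\operatorname{Tr}\big(PQ\,(b\,db\,cc^\top+dS\,GS)\big).
$$

Hence the coefficients of $\omega$ are rational in $(b,s)$ and homogeneous of degree one. They have no poles where all $s_i\ne0$, even at $b=0$. From $2\operatorname{Tr}(Ch)=|u|^2$ and $2c^\top PQc=|c|^4$ we obtain

$$
b\omega_0+\sum_is_i\omega_i=|u|^2>0,\qquad \sum_is_i\omega_i=c^\top SGSc>0. \tag{6}
$$

Finally, $\omega=\frac12d|u|^2$ when $G$ is diagonal. The same identity holds along any path on which $\dot S$ is a multiple of $S$.

## Appendix B: Convergence to the Slow Dynamics

We use the following fact (Falconer, 1983; Katzenberger, 1991; Li et al., 2022). If $\mathcal M$ is a manifold of minimizers of a smooth function $L$ and $\ker H=T\mathcal M$, then the limit map $\Phi$ of the gradient flow is defined and $C^2$ near $\mathcal M$, with values in $\mathcal M$. It satisfies $D\Phi\,\nabla L=0$. On $\mathcal M$ it is the identity, and $D\Phi$ is the orthogonal projection $\Pi$ onto $T\mathcal M$.

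**Proof of Proposition 2.** Expand $D\Phi\,\nabla L=0$ to second order at a point of $\mathcal M$, in a direction $v$:

$$
2D^2\Phi[v,Hv]+\Pi\nabla^3L[v,v]=0 .
$$

Write $\mathbf C$ as a sum of matrices $vv^\top$ and add these identities. This gives $\frac12D^2\Phi[\Sigma]=V$.

Let $\ell=L-\min L$, and let $\mathcal K$ be a small compact neighborhood of $\bar\theta([0,T])$. On a neighborhood of $\mathcal K$,

$$
|\nabla L|^2\asymp\ell\asymp\operatorname{dist}(\cdot,\mathcal M)^2,\qquad |\theta-\Phi(\theta)|=O(\sqrt\ell).
$$

By (5), $D\Phi\,\nabla R$ vanishes on $\mathcal M$ for every mask. It is therefore also $O(\sqrt\ell)$.

Put $\ell_N=\ell(\theta_N)$ and $\delta=(\ell_0^2+\varepsilon)^{1/4}$, so that $\delta\to0$. Let $N_*$ be the first $N$ for which $\theta_N\notin\mathcal K$, or $\ell_N>\delta$, or $N=\lfloor T/\varepsilon^2\rfloor$. Write $\mathbb E_N$ for expectation given the first $N$ masks. For $N<N_*$, Taylor's formula gives

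$$
\mathbb E_N[\ell_{N+1}^2-\ell_N^2]\le-2\varepsilon\ell_N|\nabla L(\theta_N)|^2+O(\varepsilon^2\ell_N+\varepsilon^4)\le O(\varepsilon^3).
$$

Summing, $\mathbb E\ell_{N_*}^2=O(\delta^4)$. Hence $\mathbb P(\ell_{N_*}>\delta)=O(\delta^2)$.

Now let $Y_N=\Phi(\theta_N)$. For $N<N_*$,

$$
Y_{N+1}-Y_N=-\varepsilon D\Phi\,\nabla R+\tfrac12\varepsilon^2D^2\Phi[\nabla R,\nabla R]+o(\varepsilon^2).
$$

Uniformly in $N$, the conditional mean is $\varepsilon^2(V(Y_N)+o(1))$ and the conditional variance is $O(\varepsilon^2\delta+\varepsilon^4)$. The field $V$ is smooth. Doob's inequality and Gronwall's lemma therefore give

$$
\max_{N\le N_*}|Y_N-\bar\theta(\varepsilon^2N)|\to0\quad\text{in probability}.
$$

Also $|\theta_N-Y_N|=O(\sqrt\delta+\varepsilon)$ for $N\le N_*$. So the probability that $\theta_{N_*}\notin\mathcal K$ tends to zero as well. This proves the claim for dropout.

For the SMEs, stop in the same way, at the latest at time $T/\varepsilon$, and use Itô's formula. The drift of $\ell^2$ is at most $O(\varepsilon^2)$. The process $Y=\Phi(\Theta)$ has drift $\varepsilon(V(Y)+o(1))$ and quadratic variation rate $O(\varepsilon\delta)$. The extra drift of the order-two SME is $O(\varepsilon\sqrt\ell)$ and changes none of these estimates. The conclusion follows as before. ∎

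## Appendix C: Proof of the Lower Bounds

**Proof of Theorem 1.** Put $\hat c=y/|y|$ and $\beta=b^2|c|$.

(a) The equation $\phi(q)=c$ is solvable for every $a\ne0$, and its solutions have all $z_i\ne0$. Thus $\mathcal M$ is the whole set of global minimizers.

For one neuron, let $G_*$ be the Gram matrix of the vectors $\sigma'(z_i)x_i$. It depends only on the sign of $a$, and

$$
Q=|c|\big(\beta\,\hat c\hat c^\top+G_*/\beta\big),\qquad c^\top Qc=|c|^3\big(\beta+\beta_*^2/\beta\big),\qquad \beta_*=\sqrt{\hat c^\top G_*\hat c}\,. \tag{7}
$$

By Proposition 3(b), each neuron follows its own one-dimensional gradient flow, and $\beta\to\beta_*$.

We have $\operatorname{Tr}H=\frac{1+\lambda}n\sum_k\operatorname{Tr}Q_k$. The function $\operatorname{Tr}Q=|c|(\beta+\operatorname{Tr}G_*/\beta)$ is least at $\beta=\sqrt{\operatorname{Tr}G_*}$. Its value at $\beta_*$ exceeds this minimum by the factor $\frac12(\rho_*+\rho_*^{-1})$, where

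$$
\rho_*^2=\operatorname{Tr}G_*/\beta_*^2\ge\gamma^2\operatorname{Tr}G/\|G\| .
$$

Summing over the neurons gives the bound. If $\gamma=1$, then $G_*=G$ and $\rho_*=\rho$. The same holds for ReLU with positive labels, where $\phi(q)=c$ forces $a>0$ and all $z_i>0$.

(b) Fix a compact interval of positive values of $\beta$. As $m\to\infty$ we have $|c|\to0$. The local inverse of $\sigma$ at $0$ then defines an arc with $z_i=\sigma^{-1}(\sqrt{\beta|c|}\,\hat c_i)$. On this arc,

$$
J/\sqrt{|c|}=\big[\sqrt\beta\,\hat c,\ \ \beta^{-1/2}\operatorname{diag}(\sigma'(z_i))X\big].
$$

This converges, together with its $\beta$-derivative, to the same matrix for the linear activation $\sigma'(0)z$.

Replacing $(J,c)$ by $(J/\sqrt{|c|},\hat c)$ in (4) multiplies $W$ by a positive number. So on any compact interval that avoids $\beta_*$, the drift points toward $\beta_*$ for large $m$. Moreover, $Q/|c|$ converges to the matrix in (7), with $G_*=\sigma'(0)^2G$. Start at $\beta=\sqrt{\operatorname{Tr}G_*}$ and stop sufficiently close to $\beta_*$.

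(c) Take $r=3K$ and $G=\operatorname{diag}(1,r^2,r^4)$. First evaluate (7) with $G_*=G$ and $\hat c=(1,0,0)$, so that $\beta_*=1$. As $\beta$ decreases from $r^3$ to $2$, the sorted spectrum of $Q/|c|$ changes from

$$
(r^{-1},\ r,\ r^3+r^{-3})\qquad\text{to}\qquad(5/2,\ r^2/2,\ r^4/2).
$$

All three ratios exceed $K$. These strict inequalities, and $\beta_*<2$, persist for a nearby unit vector $\hat c$ with positive entries. Take $y$ to be that vector, and take $a>0$.

The nonzero eigenvalues of $H$ are the products of those of $M/n$ and $Q$. This proves (c) for the activations in (a). For those in (b), use the convergence proved there. The factor $\sigma'(0)^2$ in $G_*$ only rescales $\beta$ and $Q$. ∎

## Appendix D: Proof Details for the Main Theorem

Write $\omega^s=\sum_{i\ge1}\omega_i\,ds_i$, let $d_s$ be the exterior derivative in $s$, and put $\Omega=\omega^s\wedge d_s\omega^s$. A *path* is a smooth map $s:I\to(\mathbb R\setminus\{0\})^n$ on a compact interval $I\subset(0,\infty)$.

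### D.1 Non-integrability

**Lemma 1.** Suppose that $n\ge3$ and $G$ is not diagonal. There is a nonzero polynomial $\Delta$ such that $\Omega(b,s)\ne0$ whenever $b>0$ and $\Delta(s/b)\ne0$.

*Proof.* The coefficients of $\Omega$ are rational and homogeneous. It suffices to show that one of them is not identically zero, for then its numerator at $b=1$ serves as $\Delta$.

We work at $b=0$. On the span of the inputs,

$$
h=\sum_is_i^2x_ix_i^\top,\qquad u=\sum_ic_is_ix_i,\qquad \omega_i=2s_i\,x_i^\top Cx_i .
$$

*Step 1: for any number of inputs, if this form is closed, then the inputs are orthogonal.* By Euler's identity, a closed form with coefficients homogeneous of degree one equals $\frac12d\sum_is_i\omega_i$. Here this is $\frac12d|u|^2$, so

$$
2s_i\,x_i^\top Cx_i=c_i\,x_i^\top u .
$$

The matrix $C$ is bounded, since $C\succeq0$ and $2\operatorname{Tr}C=u^\top h^{-1}u=|c|^2$. Letting $s_i\to0$ gives $\sum_{j\ne i}G_{ij}c_js_j=0$ identically. Hence $G$ is diagonal.

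*Step 2: removal of one input.* The matrix $G^{-1}$ is not diagonal and $n\ge3$, so we may relabel to get $(G^{-1})_{23}\ne0$. For $j\ge2$, let $\bar x_j$ be the projection of $x_j$ onto $x_1^\perp$. The Gram matrix of these vectors is the inverse of $\big((G^{-1})_{jk}\big)_{j,k\ge2}$, so it is not diagonal.

Let $\bar h,\bar u,\bar C,\bar\omega$ be formed from $(\bar x_j,c_j,s_j)_{j\ge2}$. By Step 1, there are $j,k\ge2$ and a point $\bar s=(s_2,\dots,s_n)$ at which $\partial_j\bar\omega_k-\partial_k\bar\omega_j\ne0$.

*Step 3: the limit $s_1\to\infty$.* Put $\delta=1/s_1$ and $e=x_1/|x_1|$. In the splitting $\mathbb Re\oplus e^\perp$, write

$$
h=\begin{pmatrix}|x_1|^2\delta^{-2}+h_0&v^\top\\ v&\bar h\end{pmatrix},\quad 
u=\begin{pmatrix}c_1|x_1|\delta^{-1}+u_0\\ \bar u\end{pmatrix},\quad 
C=\begin{pmatrix}C_0&f^\top\\ f&C_\perp\end{pmatrix},
$$

where $h_0,v,u_0$ do not depend on $\delta$. The equation $hC+Ch=uu^\top$ becomes

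$$
\begin{aligned}
2(|x_1|^2+\delta^2h_0)C_0+2\delta^2v^\top f&=(c_1|x_1|+\delta u_0)^2,\\
(|x_1|^2+\delta^2h_0)f+\delta^2(C_0v+\bar hf+C_\perp v)&=\delta(c_1|x_1|+\delta u_0)\,\bar u,\\
\bar hC_\perp+C_\perp\bar h+vf^\top+fv^\top&=\bar u\bar u^\top .
\end{aligned}
$$

At $\delta=0$ this linear system is nonsingular, with solution $C_0=c_1^2/2$, $f=0$, $C_\perp=\bar C$. So $C$ is smooth in $(\delta,\bar s)$ across $\delta=0$. Consequently

$$
\omega_1=c_1^2|x_1|^2s_1+g_1,\qquad \omega_l=\bar\omega_l+c_1^2(e^\top x_l)^2s_l+\delta g_l\quad(l\ge2),
$$

where all the functions $g_l$ are smooth in $(\delta,\bar s)$.

The coefficient of $ds_1\wedge ds_j\wedge ds_k$ in $\Omega$ is

$$
\omega_1(\partial_j\omega_k-\partial_k\omega_j)+\omega_j(\partial_k\omega_1-\partial_1\omega_k)+\omega_k(\partial_1\omega_j-\partial_j\omega_1).
$$

It equals $c_1^2|x_1|^2s_1(\partial_j\bar\omega_k-\partial_k\bar\omega_j)+O(1)$, which is nonzero for large $s_1$. ∎

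### D.2 Corrugation of a path

**Lemma 2.** Fix a sign $\pm$. Suppose that at each $b\in I$, a path $s$ satisfies $\pm W[s](b)>0$ or $\Omega(b,s(b))\ne0$. Then $s$ is a limit in $C^{1/2}$ of paths with $\pm W>0$ on all of $I$.

*Proof.* By (6), the vector field $E=s/(c^\top SGSc)$ satisfies $\omega^s(E)=1$. Let $e_i$ be the coordinate vectors in $s$-space. The fields $E_i=e_i-\omega_iE$ span $\ker\omega^s$. Put

$$
B(\xi,\xi')=\sum_{i,j}(\partial_{s_j}\omega_i)\,\xi_j\xi_i',\qquad f_{ij}=B(E_i,E_j)-B(E_j,E_i)=d_s\omega^s(E_i,E_j).
$$

Then $\Omega\ne0$ exactly where some $f_{ij}\ne0$.

Assign distinct positive integers $k_{ij}$ to the pairs $i<j$, and define

$$
\xi(b,s,\varphi)=\sum_{i<j}\big(E_i\cos k_{ij}\varphi+f_{ij}E_j\sin k_{ij}\varphi\big).
$$

We have $\omega^s(\partial_\varphi\xi)=0$. The mean of $B(\xi,\partial_\varphi\xi)$ over $\varphi\in[0,2\pi]$ is

$$
\kappa(b,s)=\tfrac12\sum_{i<j}k_{ij}f_{ij}^2 .
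$$

Thus $\kappa\ge0$, with strict inequality where $\Omega\ne0$. Let $\psi(b,s,\varphi)$ be the smooth function, periodic in $\varphi$, with

$$
\partial_\varphi\psi=\kappa-B(\xi,\partial_\varphi\xi),\qquad\psi(b,s,0)=0 .
$$

*One corrugation.* Given a path $s$, a real number $\mu\ne0$ and a small $r>0$, set

$$
\tilde s=s+r\xi+r^2\psi E,
$$

where the added terms are evaluated at $(b,s(b),\mu b/r^2)$. For fixed $s$ and $\mu$, as $r\to0$,

$$
\tilde s'=s'+\frac\mu r\partial_\varphi\xi+\mu(\partial_\varphi\psi)E+O(r),\qquad 
\omega_i(b,\tilde s)=\omega_i(b,s)+r\sum_j(\partial_{s_j}\omega_i)\xi_j+O(r^2).
$$

In $W[\tilde s]$, the term of order $1/r$ vanishes. The new terms of order one add up to $\mu B(\xi,\partial_\varphi\xi)+\mu\,\partial_\varphi\psi$. Hence, uniformly on $I$,

$$
W[\tilde s]=W[s]+\mu\,\kappa(b,s(b))+O(r). \tag{8}
$$

Fix a compact neighborhood of the original graph on which all $s_i\ne0$. There is a constant $A$, depending only on this neighborhood, such that

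$$
|\tilde s-s|\le Ar,\qquad|\tilde s'-s'|\le A|\mu|/r \tag{9}
$$

for every path with graph in the neighborhood, once $r$ is small enough in terms of that path and $\mu$.

*Many weak corrugations.* By the hypothesis and compactness, there is $\Lambda>0$ with $\pm W[s]+\Lambda\kappa>0$ along the original path.

Fix an integer $\nu$. Corrugate $\nu$ times in succession, with $\mu=\pm\Lambda/\nu$ and amplitudes satisfying $r_{j+1}\le r_j/2$. The total displacement is at most $2Ar_1$. Taking $r_1$ small keeps all the paths in the fixed neighborhood and makes the change in $\kappa$ as small as we like. Taking each $r_j$ small in turn makes the sum of the errors in (8) as small as we like. The final path then has $\pm W>0$.

By (9), the total perturbation changes over an interval of length $t$ by at most

$$
\sum_j\min\big(2Ar_j,\ A|\mu|t/r_j\big)\le6A\sqrt{|\mu|t}\,.
$$

To see the inequality, split the sum at $r_j=\sqrt{|\mu|t}$ and sum two geometric series. The $C^{1/2}$ norm of the perturbation is therefore at most $2Ar_1+6A\sqrt{\Lambda/\nu}$, which can be made arbitrarily small. ∎

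### D.3 Crossing the degenerate set

**Lemma 3.** Let $\Delta$ be as in Lemma 1. Every path is a limit in $C^{1/2}$ of paths of each of the following two kinds:

(a) paths on which $\Delta(s(b)/b)$ has finitely many zeros;

(b) paths with $W[s](b)>0$ at every zero of $\Delta(s(b)/b)$.

*Proof.* Approximate $s(b)/b$ in $C^1$ by a polynomial curve $t(b)$. After a small translation, $\Delta(t(b))\neq0$ at both endpoints. Then $\Delta\circ t$ is a nonzero polynomial, and the path $b\,t(b)$ is of kind (a).

For small $\delta$, choose a smooth nondecreasing map $\pi:I\to I$ with $\pi'\le3$. We require that $\pi=b_*$ on the $\delta$-neighborhood of each zero $b_*$ of $\Delta\circ t$, and that $\pi$ is the identity outside the $2\delta$-neighborhoods of these zeros. Put $\tilde s(b)=b\,t(\pi(b))$. As $\delta\to0$, these paths converge uniformly to $b\,t(b)$ with bounded Lipschitz constants. Hence they converge in $C^{1/2}$.

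If $\Delta(\tilde s(b)/b)=0$, then $b$ lies in a nondegenerate closed interval on which $\pi$ is constant. So $\pi'(b)=0$ and $\tilde s'(b)=\tilde s(b)/b$. By (6), $W[\tilde s](b)=|u|^2/b>0$. ∎

### D.4 Realization by an activation

By the inverse function theorem, a separated arc on $I$ extends to a separated arc on a compact interval $I'\subset(0,\infty)$ that contains $I$ in its interior.

**Lemma 4.** Let $s$ be the path of this extension, and let $\tilde s$ run through a sequence of paths converging to $s$ in $C^{1/2}(I')$. Eventually each $\tilde s|_I$ is the path of a separated arc of some activation $\tilde\sigma$. These can be chosen so that the original arc is their $C^{1,1/2}$-limit.

*Proof.* Differentiating $\sigma(z_i)=bc_i$ gives $z_i'=c_i/(bs_i)$. Let $\chi$ be a smooth cutoff that equals $1$ on $I$ and is supported in the interior of $I'$. Define

$$
\tilde z_i(b)=z_i(b)+\chi(b)\int_{b_-}^b\frac{c_i}{t}\Big(\frac1{\tilde s_i(t)}-\frac1{s_i(t)}\Big)dt .
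$$

Then $\tilde z_i\to z_i$ in $C^{1,1/2}$. Eventually $\tilde z_i$ is a diffeomorphism from $I'$ onto $z_i(I')$, and it agrees with $z_i$ near the endpoints.

The intervals $z_i(I')$ are disjoint, so we may set

$$
\tilde\sigma=c_i\,\tilde z_i^{-1}\ \text{ on }z_i(I'),\qquad\tilde\sigma=\sigma\ \text{ elsewhere}.
$$

Here $\tilde z_i^{-1}$ is the inverse function. The function $\tilde\sigma$ is smooth. It vanishes at $0$, because $\sigma\ne0$ on every $z_i(I')$ and so $0$ lies outside these intervals.

To check convergence, write

$$
(\tilde z_i^{-1})'-(z_i^{-1})'=\Big(\frac1{\tilde z_i'}-\frac1{z_i'}\Big)\circ\tilde z_i^{-1}+\Big(\frac1{z_i'}\circ\tilde z_i^{-1}-\frac1{z_i'}\circ z_i^{-1}\Big).
$$

The inverses converge in $C^1$. Hence the first term tends to zero in $C^{1/2}$ and the second tends to zero in $C^1$. So $\tilde\sigma\to\sigma$ in $C^{1,1/2}$.

Finally, $\tilde q(b)=(1/b,\,X^\top G^{-1}\tilde z(b))$ is a separated arc of $\tilde\sigma$, and it converges uniformly to $q$. On $I$ its path is $\tilde\sigma'(\tilde z_i)/b=c_i/(b\tilde z_i')=\tilde s_i$. ∎

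### D.5 Proof of Theorem 2

(a) Extend the arc to $I'$. For the first claim, approximate its path by Lemma 3(b). By Lemma 1, the approximants satisfy the hypothesis of Lemma 2 with the sign $+$. Apply Lemma 2 and then Lemma 4.

For the second claim, choose $I'$ so that $\Delta(s/b)$ has no zero on it. Apply Lemma 2 with the sign $-$ and then Lemma 4.

(b) Let an arc with path $s$ be a $C^{1,\alpha}$-limit of arcs with paths $\tilde s$. Since $\tilde z_i'=c_i/\tilde\sigma'(\tilde z_i)$, we have $\tilde z_i\to z_i$ in $C^1$. The identity

$$
b(\tilde s_i-s_i)=(\tilde\sigma'-\sigma')\circ\tilde z_i+(\sigma'\circ\tilde z_i-\sigma'\circ z_i)
$$

then shows that $\tilde s\to s$ in $C^\alpha$. In each case below, a positively weighted integral of $W[\tilde s]$ converges to the corresponding integral of $W[s]$. This excludes opposite strict signs.

*Case $\alpha>1/2$.* Young's inequality states that $|\int_If\,dg|\le C_{\alpha,I}\|f\|_{C^\alpha}\|g\|_{C^\alpha}$. Write

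$$
\int_I\omega_i(b,\tilde s)\,d\tilde s_i-\int_I\omega_i(b,s)\,ds_i=\int_I\omega_i(b,\tilde s)\,d(\tilde s_i-s_i)+\int_I\big(\omega_i(b,\tilde s)-\omega_i(b,s)\big)\,ds_i .
$$

The first term tends to zero by Young's inequality, and the second by uniform convergence. The integral of $\omega_0$ also converges. Hence $\int_IW[\tilde s]\,db\to\int_IW[s]\,db$.

*Case of diagonal $G$, including $n=1$.* Here $\omega=\frac12d|u|^2$. So $\int_IW\,db$ is a continuous function of the endpoints of the path.

*Case $n=2$.* By (6), the vector field $(0,-\omega_2,\omega_1)$ in the variables $(b,s_1,s_2)$ has no zero. It preserves $b$. By the flow-box theorem with parameter $b$, it has a smooth first integral $U$ with $d_sU\ne0$ near any chosen point of the graph of $s$.

The forms $d_sU$ and $\omega^s$ have the same kernel in the $s$-plane. After changing the sign of $U$ if necessary, we have $F\omega=dU+U_0\,db$ with smooth functions $F>0$ and $U_0$. On a short subinterval $[b_1,b_2]$,

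$$
\int_{b_1}^{b_2}F(b,\tilde s)\,W[\tilde s]\,db=\Big[U(b,\tilde s(b))\Big]_{b_1}^{b_2}+\int_{b_1}^{b_2}U_0(b,\tilde s)\,db .
$$

The right side is continuous under uniform convergence of paths. ∎

## Appendix E: Proofs of the Corollaries

**Proof of Corollary 1.** Choose an activation with $\sup|\sigma'|<1$ and $\sigma(z)=(z-i)/2$ for $|z-i|\le1/8$, $i=1,\dots,n$. For small $b$, the choice $z_i=i+2bc_i$ gives a separated arc with

$$
Q=b^2cc^\top+G/(4b^2).
$$

Take $b_+$ so small that $b^2cc^\top\prec G/(4b^2)$ for all $b\le b_+$, and put $b_-=b_+/(2\sqrt K)$. On this arc $S$ is a multiple of the identity, so $W=\frac12(c^\top Qc)'<0$. The arc is therefore inward. It satisfies

$$
Q(b_-)\succeq2K\,Q(b_+),\qquad\operatorname{cond}Q(b)\le2\operatorname{cond}G\quad(b\in I). \tag{10}
$$

By Theorem 2(a), there is an outward arc so close to it that (10) holds with $K$ in place of $2K$ and $3\operatorname{cond}G$ in place of $2\operatorname{cond}G$. We may also take it so close that its activation is $1$-Lipschitz. Dropout carries the endpoint $b_+$ of this arc to the endpoint $b_-$.

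The nonzero eigenvalues of $H$ are the products of those of $M/n$ and $Q$. The nonzero eigenvalues of $\Sigma$ are those of $Z/n^2$ multiplied by $c^\top Qc$. All of them grow by at least the factor $K$. Proposition 1(a) gives the alignment bound.

For distinct labels we start from a different activation. Take $b_+$ with $b^2cc^\top\prec G/(16Kb^2)$ for all $b\le b_+$. Take $b_-$ so close to $b_+$ that the intervals $c_iI$ are disjoint. Choose a smooth function $v:\mathbb R\to[1/(4\sqrt K),1/2]$ such that $v(c_ib)=v_0(b)$ does not depend on $i$ for $b\in I$, with $v_0(b_+)=1/(4\sqrt K)$ and $v_0(b_-)=1/2$.

Let $\sigma$ solve $\sigma'=v(\sigma)$ with $\sigma(0)=0$. It is an increasing bijection of $\mathbb R$, and its arc on $I$ is separated. On this arc $Q=b^2cc^\top+v_0(b)^2G/b^2$, so (10) holds again. We conclude as before. Since $\sigma'$ is bounded below by a positive constant, sufficiently close activations are also strictly increasing. ∎

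**Proof of Corollary 2.** Along an outward arc, $\mathcal R$ is nondecreasing in $b$. By Theorem 2(a) and continuity, it is nondecreasing in $b$ along every separated arc.

Suppose that $\Delta(s/b)$ has finitely many zeros on a separated arc. By the second claim of Theorem 2(a), $\mathcal R$ is also nonincreasing on each compact subinterval that avoids these zeros. By continuity, it is constant on the whole arc.

By Lemmas 3(a) and 4, every separated arc is a $C^{1,1/2}$-limit of separated arcs of this kind. So $\mathcal R$ is constant on every separated arc. If the labels are distinct, every arc is a finite union of consecutive separated arcs, which proves the last statement. ∎
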